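\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\Hh}{\mathcal H}
\newcommand{\Xx}{\mathcal X}
\newcommand{\inv}{\mathsf{inv}}
\newcommand{\delay}{\mathsf{delay}}
\newcommand{\reset}{\mathsf{reset}}
\newcommand{\near}{\mathsf{near}}
\newcommand{\pin}{\mathrm{in}}
\newcommand{\pout}{\mathrm{out}}

\title{Time-Bounded Reachability for Recursive Hybrid Automata up to a Tolerance:\\ Decidable with One Player, Undecidable with Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Krishna, Manasa and Trivedi asked whether a time bound makes recursive hybrid automata verifiable, and found that exact reachability remains undecidable. We show that an arbitrarily small tolerance restores decidability. Consider recursive singular hybrid automata with non-negative rates, unbounded recursion, and any mixture of pass-by-value and pass-by-reference. It is NEXPTIME-complete to distinguish those that reach a target within time $T$ from those that cannot do so even when tests on by-value copies are relaxed by a given $\delta>0$. All other tests stay exact. Consequently, exact time-bounded reachability is NEXPTIME-complete for pass-by-reference automata with unbounded context, which proves their conjecture that it is decidable. If all tests are relaxed, decidability extends to computable, bounded, Lipschitz differential equations. With two players a tolerance does not suffice: time-bounded games with twelve stopwatches are undecidable even when the winner is unaffected by moving each guard constant by up to $1/2$.
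\end{abstract}

\section{Introduction}

Recursive state machines~\cite{ABEGRY05} model sequential programs with procedure calls. Trivedi and Wojtczak~\cite{TW10} equipped them with clocks, which a call passes either \emph{by reference}, so that changes survive the return, or \emph{by value}, so that the return restores the old value. Krishna, Manasa and Trivedi~\cite{KMT14} generalized these recursive timed automata (RTAs) to recursive hybrid automata (RHAs), whose variables grow at non-negative, location-dependent rates.

Reachability is undecidable for both models. Ouaknine and Worrell~\cite{OW10} argued that a bound on elapsed time often removes such obstacles, and for hybrid automata with non-negative rates and no recursion it does~\cite{BDG11,BDG13}. The aim of~\cite{KMT14} was to obtain the same for general RTAs and RHAs, as a basis for verifying Stateflow/Simulink models. Instead, time-bounded reachability turned out to be undecidable for RTAs with five clocks. The positive results of~\cite{KMT14} cover a subclass with two stopwatches, and pass-by-reference RHAs with a bounded stack. That paper conjectures that the bound on the stack is unnecessary.

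\begin{example}
Let a component $M$ consist of one edge with guard $x=1$. A caller with clock values $x=1-t$ and $y=0$ calls $M$ repeatedly, without delay between calls, passing $x$ by value and $y$ by reference. After $k$ calls $x=1-t$ and $y=kt$, so a guard $y=1$ forces $t=1/k$. Thus $x$ can reach its threshold arbitrarily often within one time unit. This is possible because the test $x=1$ reads a \emph{copy} of $x$, which is discarded on return. The test $y=1$ reads an \emph{original}.
\end{example}

\noindent{\bf Contributions.}
We show that exact tests on copies are the only obstacle to time-bounded reachability analysis. Let a \emph{$\delta$-run} be a run in which comparisons of copies with non-zero constants may err by $\delta$. Our main result is an algorithm that, for any RHA, time bound and $\delta>0$, either certifies that no run reaches the target in time or finds a $\delta$-run that does. This \emph{gap problem} is NEXPTIME-complete, like the exact problem without recursion. We do not bound the stack, the number of steps or the number of variables, and we do not restrict parameter passing.

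If copies are never tested, the algorithm is exact. This proves the conjecture of~\cite{KMT14}, and also covers procedures with global variables and freshly initialized local variables. With a tolerance on all tests, the method extends to computable, bounded, Lipschitz flows.

For two players the answer changes. We construct time-bounded games whose winner is insensitive to perturbations of the guards and is still undecidable. The construction uses pass-by-value to let one player decide, after a delay, which variables keep it. Without pass-by-value the gap problem for games is decidable. Table~\ref{tab} summarizes the results.

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
&\multicolumn{2}{c}{One player}&Two players\\
&exact&gap&gap\\
\midrule
Pass by reference~~&~\textbf{NEXPTIME-c.}~&~\textbf{NEXPTIME-c.}~&\textbf{decidable}\\
Unrestricted&undecidable~\cite{KMT14}&\textbf{NEXPTIME-c.}&~\textbf{undecidable}\\
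\bottomrule
\end{tabular}
\vspace{1em}
\caption{Time-bounded problems for RHAs with unbounded context. Bold entries are proved here, with NEXPTIME-hardness taken from~\cite{BDG13}.}
\label{tab}
\end{table}

\noindent{\bf Related work.}
The closest positive result is that of Brihaye et al.~\cite{BDG11,BDG13}. They shorten a run by moving delays between occurrences of the same location, and treat $[0,1)$ as one region while tracking which variables are zero. We use both ideas. In~\cite{KMT14} this contraction is applied to configurations with equal stacks, which is why the stack must be bounded. We work on derivation trees, and record which delays survive which returns. Our witnesses are small as graphs, though the runs they describe may be long. Further results on RTAs and RHAs appear in~\cite{KMT14b,KMT15}. Continuous pushdown VASS~\cite{BMTZ24} also combine a stack with continuous variables, but have neither resets nor pass-by-value.

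Tolerance as a route to decidability goes back to Fr\"anzle~\cite{Fra99}, and guard enlargement to Puri~\cite{Pur00}. The form of our gap problem follows Gao et al.~\cite{GKCC14}, who allow nonlinear flows and general jumps but bound the number of steps. Henzinger and Raskin~\cite{HR00} prove undecidability under a different, topological notion of robustness. Vialard and Ouaknine~\cite{VO26} approximate the value of time-bounded weighted timed games without recursion. The reductions for recursive games in~\cite{KMT14,KMT14b} rely on exact equality tests.

\noindent{\bf Organization.}
Sections~\ref{sec:pre} and~\ref{sec:rha} give definitions and state the theorems. Section~\ref{sec:undec} proves undecidability for two players. Section~\ref{sec:dec}, which can be read independently, proves the main result. Sections~\ref{sec:ode} and~\ref{sec:ref} treat nonlinear flows and pass-by-reference games.

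\section{Preliminaries}
\label{sec:pre}

\subsection{Reachability Games on Recursive State Machines}
A \emph{recursive state machine} (RSM) is a finite collection of components. Each has finitely many \emph{nodes}, including disjoint sets of entry and exit nodes, and finitely many \emph{boxes}, each mapped to a component. A box $b$ has a call port $(b,en)$ for every entry node $en$ of that component, and a return port $(b,ex)$ for every exit node $ex$. Nodes and ports are \emph{locations}. Edges join locations of one component, and no edge leaves a call port or an exit node.

A configuration is a location together with a stack of boxes, the \emph{context}. A step follows an edge, or moves from $(b,en)$ to $en$ and pushes $b$, or pops $b$ and moves from $ex$ to $(b,ex)$.

In a game, each location belongs to Achilles or to Tortoise, and its owner chooses the step. Achilles wins a play if it reaches a set $F$ of target locations or a configuration where Tortoise has no legal step. He loses all other plays. Such games on RSMs are decidable~\cite{Wal01}.

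\subsection{Counter Machines and Linear Inequalities}
A two-counter machine has increment, decrement and zero-check instructions, and an instruction HALT. Its counters start at zero, and we may assume that it never decrements a zero counter. Halting is undecidable~\cite{Min67}.

We also use the following fact~\cite[Ch.~10]{Sch86}. If a finite system of strict and non-strict rational linear inequalities in $s$ unknowns is feasible, and each inequality has bit size at most $\varphi$, then it has a rational solution of bit size polynomial in $s$ and $\varphi$. The number of inequalities does not matter.

\section{Recursive Hybrid Automata}
\label{sec:rha}

\subsection{Syntax}
\begin{definition}[\cite{KMT14}]
An RHA $\Hh$ is an RSM with a set $\Xx$ of $n$ variables, in which
\begin{itemize}
\item every box $b$ has a set $P(b)\subseteq\Xx$ of variables passed by value;
\item every location $q$ has a rate vector $r(q)\in\mathbb N^{\Xx}$ and an invariant $\inv(q)$;
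\item every edge $(q,g,J,q')$ has a guard $g$ and a reset set $J\subseteq\Xx$.
\end{itemize}
Guards and invariants are conjunctions of \emph{tests} $x\bowtie c$, where $c\in\mathbb N$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$.
\end{definition}
Numbers are written in binary, and $R\ge1$ bounds all rates. The automaton is an RTA if all rates are $1$, and a recursive stopwatch automaton (RSA) if all rates are $0$ or $1$. It is \emph{pass-by-reference} if every $P(b)$ is empty.

We call $\Hh$ \emph{scoped} if, for every call port $(b,en)$ and $x\in P(b)$, all edges leaving $en$ reset $x$, and $x$ occurs neither in their guards nor in $\inv(en)$. The by-value variables then act as local variables of the callee. Pass-by-reference automata are scoped.

\subsection{Semantics}
A run starts at a given node $q_0$, with empty context and all variables zero. To take an edge $(q,g,J,q')$ from valuation $\nu$, it waits for some time $t\ge0$ such that $\nu+t\,r(q)$ satisfies $g$, and then sets the variables in $J$ to zero. Calls and returns take no time. A call through $b$ saves the values of the variables in $P(b)$, and the matching return restores them. The invariant of the current location must always hold. The \emph{duration} of a run is the sum of its delays.

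At each moment a variable has one of two \emph{statuses}, original or copy. Initially all variables are originals. A call through $b$ makes those in $P(b)$ copies, and the matching return restores their statuses along with their values. A reset makes a variable an original.

\begin{definition}
A \emph{$\delta$-run} is defined like a run, except that when $x$ is a copy and $c\ne0$, a test $x\bowtie c$ need only hold for some number within $\delta$ of the value of $x$.
\end{definition}
In a scoped RHA, copies exist only at entry nodes just after a call, and are never tested. So its $\delta$-runs are exactly its runs.

\subsection{Time-Bounded Reachability and Game Problems}
Let $\Hh$, $F$ and rationals $T\ge0$ and $0<\delta\le1$ be given. \emph{Time-bounded reachability} asks whether a run reaches $F$ within time $T$. In the \emph{gap reachability problem} the answer must be yes if such a run exists, and no if no such $\delta$-run exists. Otherwise either answer is allowed. The \emph{margin} is the infimum of all $\theta\ge0$ for which a $\theta$-run reaches $F$ within time $T$.

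For games, let $\Hh^\delta$ be obtained by loosening by $\delta$ every test on a step of Achilles, and tightening by $\delta$ every test on a step of Tortoise. An equality counts as two inequalities. In the \emph{gap game problem} the answer must be yes if Achilles wins $\Hh$ within time $T$, and no if he does not win $\Hh^\delta$ within time $T+\delta$.

\begin{theorem}
\label{th:game}
From a two-counter machine $M$ one can compute a game on an RSA with $12$ stopwatches and no invariants such that, however its guard constants are changed by at most $1/2$ each,
\begin{enumerate}
\item if $M$ halts, Achilles wins within time $15000$;
\item if $M$ does not halt, Achilles does not win, even without a time bound.
\end{enumerate}
Hence the gap game problem is undecidable. Items 1 and 2 can also be achieved by an RTA with $12$ clocks, using invariants $z=0$ that are left unchanged.
\end{theorem}

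\begin{theorem}
\label{th:ref}
The gap game problem is decidable for pass-by-reference RHAs.
\end{theorem}

For one player no restriction on parameter passing is needed.

\begin{theorem}[Main result]
\label{th:main}
\begin{enumerate}
\item The gap reachability problem for RHAs is NEXPTIME-complete. It is solved in nondeterministic time polynomial in the input size, $2^n$ and $RT/\delta$.
\item Exact time-bounded reachability is NEXPTIME-complete for scoped RHAs, and in particular for pass-by-reference RHAs with unbounded context.
\item For every RHA one can decide whether the margin is finite, and if so compute it to any precision.
\end{enumerate}
\end{theorem}
Item 1 fails for $\delta=0$ by~\cite{KMT14}. It also fails without a time bound, since stopwatch automata have no copies and their reachability problem is undecidable~\cite{HKPV98}.

\begin{theorem}
\label{th:ode}
If the tolerance applies to all guards and invariants, gap reachability is decidable for RHAs with computable, bounded, Lipschitz flows and computable Lipschitz constraints, as defined in Section~\ref{sec:ode}.
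\end{theorem}

\section{Undecidability Results with Two Players}
\label{sec:undec}

We prove Theorem~\ref{th:game}. Achilles writes a computation of $M$ on the stack, and Tortoise challenges the lengths of two of its blocks. Achilles encodes the length $u$ of one block by a delay exponentially small in $u$. While the other block is popped, he must increase his delays geometrically, and the final size is compared with a constant.

An imprecise guard cannot check such small delays. Instead, Tortoise may stop the round and credit Achilles with the slack in one of the required inequalities. The game then restarts. An honest Achilles accumulates enough credit to win, in time proportional to that credit. Against a violated inequality he gains nothing.

\subsection{The Game}
We describe a finite control with a stack. As an RSM, it is a component with a box for each stack symbol, mapped to the component itself, and with an entry and an exit node for each control state. A push is a call and a pop is a return. The return port identifies the popped symbol.

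The stopwatches are the eight \emph{accounts} $x_1,\dots,x_4,y_1,\dots,y_4$, and $s,e,f,z$. A stopwatch runs only where stated. Tortoise owns the locations where he makes a choice. There $z$ runs, and all outgoing edges have guard $z\le1$. Since $z$ is never reset or passed by value, Tortoise can always move, and spends at most $3/2$ time units in total.

For $i=2,3,4$ the stack symbol $B_i$ passes $x_i,y_i$ by value. All other symbols pass everything by reference, so the control can inspect them by popping and pushing them back.

\smallskip\noindent{\bf Bets and capital.}
An \emph{$x$-bet} is a delay chosen by Achilles during which $x_1,\dots,x_4$ and $s$ run. A \emph{$y$-bet} is the same with $y_1,\dots,y_4$ and $s$. Let $X$ and $Y$ be the total lengths of the two kinds of bet in the current round, and put
\[
L_1=X-2Y,\quad L_2=8Y-X,\quad L_3=Y-2X,\quad L_4=8X-Y.
\]
The \emph{capital} is
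\[
\Phi=(x_1-2y_1)+(-2x_2+10y_2)+(-x_3-7y_3)+(10x_4-2y_4).
\]
Every round starts by resetting $s$ and pushing $B_2,B_3,B_4,\bot$ in this order. To \emph{cash} $L_j$, the control pops everything down to and including this $\bot$, then pops those $B_i$ of the round with $i>j$, and ends the round. The remaining symbols are never popped.

After this, the accounts with index above $j$ have their values from the start of the round. The others have grown by $X$ or $Y$. Summing the first $j$ brackets shows that \emph{cashing $L_j$ changes $\Phi$, over the round, by exactly $L_j$}.

\smallskip\noindent{\bf Encoding.}
Let $K=8^5$. Let $\mathcal W$ be the regular set of words
\[
a^{m_0}b^{n_0}I_0\;a^{m_1}b^{n_1}I_1\;\cdots\;a^{m_k}b^{n_k}I_k
\]
in which all exponents are positive, $m_0=n_0=1$, $I_0$ is the first instruction of $M$, $I_k$ is HALT, and $I_{i+1}$ is the successor of $I_i$. Here a zero-check on the first counter takes its zero branch iff $m_i<8$, and on the second iff $n_i<8$. The factors $a^{m_i}$ and $b^{n_i}$ are \emph{blocks}. The intended length of a block for counter value $c$ is $K^c$.

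\smallskip\noindent{\bf A round.}
Before each round Achilles may instead enter the audit described below. A round proceeds as follows.
\begin{enumerate}
\item Achilles pushes a word of $\mathcal W$, one symbol at a time.
\item Tortoise pops to the top of a block $U$ of his choice. Let $u$ be its length.
\item Achilles makes an $x$-bet, whose length $\sigma$ is the \emph{stake}.
\item Tortoise pops to the top of a block $V$, which is $U$ or lies below $U$. Let $v$ be its length. The \emph{permitted claims} for $(U,V)$ are:
\begin{itemize}
\item only $u=v$, if $V=U$;
\item only $u=K^dv$, if $V$ is the previous block with the same letter as $U$, and the instruction between them changes that counter by $d\in\{-1,0,1\}$;
\item otherwise $u=v$, $u\ge Kv$ and $u\le v/K$.
\end{itemize}
Achilles picks a permitted claim. If it is an equality, Tortoise picks one of its two inequalities. The claim is now $u\ge\rho v$ or $u\le\rho v$, with $\rho\in\{1/K,1,K\}$.
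\item The \emph{trial} consists of up to $N=4K\rho v$ further bets. The control counts them by popping $V$, allowing $4K\rho$ bets per symbol. They alternate between $y$-bets and $x$-bets, starting with a $y$-bet. After each $y$-bet Tortoise may cash $L_3$ or $L_4$, and after each $x$-bet he may cash $L_1$ or $L_2$. If he does not, Achilles has an edge to the target:
\begin{itemize}
\item for the claim $u\ge\rho v$, after the $N$th bet only, with guard $s\le3$;
\item for the claim $u\le\rho v$, after each bet of the trial, with guard $s\ge1$.
\end{itemize}
If the bets run out and he takes no such edge, he enters a losing sink.
\end{enumerate}

\smallskip\noindent{\bf The audit.}
This tests whether $\Phi$ is large, using a waiting gadget as in~\cite{KMT14}. Let $\Lambda=256$. For each account $w$ with coefficient $\gamma$ in $\Phi$, the control makes $|\gamma|$ calls to a component with a single edge, passing only $w$ by value. In its entry node $w$ runs, together with $e$ if $\gamma>0$ and with $f$ if $\gamma<0$. The guard is $\Lambda-1\le w\le\Lambda+1$. After these calls Achilles waits in a location where $e$ and $f$ both run. Its edge to the target has guard
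\[
e\le21\Lambda+1\ \wedge\ f\ge14\Lambda+99 .
\]

\subsection{Correctness}
Fix any change of the guard constants by at most $1/2$ each.

\begin{lemma}
\label{lem:audit}
If $\Phi\ge100$ and all accounts are at most $\Lambda$, Achilles can pass the audit within time $56\Lambda$. If $\Phi\le0$, he cannot pass it.
\end{lemma}
\begin{proof}
The positive coefficients of $\Phi$ sum to $21$ and the negative ones to $-14$. If all $35$ waits end at $w=\Lambda$, then afterwards $e\le21\Lambda$ and $f-e=\Phi-7\Lambda$. Waiting until $e=21\Lambda$ gives $f=14\Lambda+\Phi$. For $\Phi\ge100$ every guard then holds with room $1$.

In general each wait ends within $3/2$ of $\Lambda$, so $f-e\le\Phi-7\Lambda+52.5$. The last guard requires $f-e\ge97-7\Lambda$, and hence $\Phi>0$. \qed
\end{proof}

\begin{lemma}
\label{lem:halt}
If $M$ halts, Achilles wins within time $15000$.
\end{lemma}
\begin{proof}
Achilles delays only in bets and in the audit. He always pushes the halting computation, with block length $K^c$ for counter value $c$. Every pair of blocks has a true permitted claim, and he picks it.

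Given $U$, he puts $\mu=4Ku$ and stakes $\sigma=\frac85\,4^{-\mu}$. With the $i$th bet of the trial he raises $Y$ or $X$ to $4^i\sigma$. Then $s=X+Y=2\cdot4^{i-\mu}$. If the claim is $u\ge\rho v$, then $N\le\mu$, so $s\le2$ after $N$ bets. If it is $u\le\rho v$, then $\mu\le N$, and $s=2$ after $\mu$ bets. In both cases he reaches the target with $s\le2$, unless Tortoise cashes first.

A form cashed after bet $i$ equals $2\cdot4^{i-1}\sigma$ or $4\cdot4^{i-1}\sigma$, so it is at least $2s/5$. It is also at least $2\sigma$, and only finitely many stakes occur. So after boundedly many rounds Achilles has either won or reached $\Phi\ge100$. In the latter case he enters the audit at once.

The rounds before the last one gain less than $100$, so their bets take less than $250$ time units. All bets together therefore take less than $252$, which also bounds every account. By Lemma~\ref{lem:audit} he wins, within time $252+56\Lambda+3/2<15000$. \qed
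\end{proof}

For the converse, we first determine what a trial proves. For $\sigma>0$ write $\bar u=\log_2(1/\sigma)/(4K)$.

\begin{lemma}
\label{lem:trial}
Suppose Tortoise cashes as soon as a form available to him is non-positive, and Achilles reaches the target in a trial. Then $\sigma>0$. Moreover, $\bar u>\rho v/2$ if the claim is $u\ge\rho v$, and $\bar u<4\rho v$ if it is $u\le\rho v$.
\end{lemma}
\begin{proof}
Let $A_0=\sigma$. Let $A_i$ be the value, just after bet $i$, of the total $X$ or $Y$ that this bet raised. As nothing was cashed, $2A_{i-1}<A_i<8A_{i-1}$. At least one bet was made, so $\sigma>0$. After bet $i$ we have $s=A_i+A_{i-1}$, and so $2^i\sigma<s<2\cdot8^i\sigma$.

Note that $N\ge4$. For the first claim, $2^N\sigma<s<4$ gives $\log_2(1/\sigma)>N-2\ge N/2$. For the second, $1/2\le s<2\cdot8^N\sigma$ gives $\log_2(1/\sigma)<3N+2\le4N$. Divide by $4K$. \qed
\end{proof}

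Call $u\ge\rho v$ \emph{roughly true} if $u>\rho v/8$, and $u\le\rho v$ roughly true if $u<8\rho v$. An equality is roughly true if both its inequalities are. Errors between consecutive blocks could accumulate. The claims about distant blocks prevent this.

\begin{lemma}
\label{lem:drift}
If some word in $\mathcal W$ has a roughly true permitted claim for every pair $(U,V)$, then $M$ halts.
\end{lemma}
\begin{proof}
Let $h_i=\log_8m_i$, and let $d_i$ be the change that $I_i$ makes to the first counter. The hypothesis gives
\begin{enumerate}
\item[(a)] $|h_{i+1}-h_i-5d_i|<1$ for all $i<k$;
\item[(b)] $|h_i-h_j|<1$ or $|h_i-h_j|>4$ for all $i,j$.
\end{enumerate}
We show by induction on $j$ that $I_0,\dots,I_j$ are the first instructions executed by $M$, together with the following estimates and their analogues for the second counter. Let $c_i$ be the value of the first counter before $I_i$, for $i\le j$. Let $\lambda_c=h_i$ for the first $i\le j$ with $c_i=c$. Then
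\[
|h_i-\lambda_{c_i}|<1\quad\text{and}\quad|\lambda_{c+1}-\lambda_c-5|<2
\]
whenever these terms are defined. The case $j=0$ is clear.

Assume the statement for some $j<k$. Since $\lambda_0=0$, we have $h_j<1$ if $c_j=0$, and $h_j>2$ otherwise. Thus $m_j<8$ iff $c_j=0$, and likewise for the second counter. So $I_{j+1}$ is the correct next instruction.

If the value $c_{j+1}$ is new, it equals $c_j+1$ and $\lambda_{c_{j+1}}=h_{j+1}$. The estimates then follow from (a). If it is not new, (a) and the two estimates give $|h_{j+1}-\lambda_{c_{j+1}}|<1+1+2$. By (b) this distance is below $1$. This completes the induction, and $I_k$ is HALT. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:game}]
Item 1 is Lemma~\ref{lem:halt}. Suppose $M$ does not halt. Tortoise cashes only non-positive forms, and does so whenever he can. Then $\Phi\le0$ between rounds, so Achilles cannot pass the audit.

In each round, Lemma~\ref{lem:drift} provides a pair $(U,V)$ with no roughly true permitted claim. Tortoise chooses $U$ and observes the stake. If $\sigma=0$, he continues arbitrarily. If $\bar u\le u/2$, he takes $U$ as the second block too and picks $u\ge v$. If $\bar u\ge4u$, he does the same and picks $u\le v$.

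Otherwise $u/2<\bar u<4u$. He takes $V$ and, if the claim is an equality, picks an inequality that is not roughly true. If the resulting claim is $u\ge\rho v$, then $\bar u<4u\le\rho v/2$. If it is $u\le\rho v$, then $\bar u>u/2\ge4\rho v$. In every case Lemma~\ref{lem:trial} shows that the trial does not reach the target. This proves item 2.

To obtain an RTA, make all variables clocks and give every location the invariant $z=0$. Replace each delay of Achilles in which a set $S$ of stopwatches runs by a call that passes $\Xx\setminus S$ by value. The called component has no invariants and allows him one arbitrary delay. The effect on the variables is the same. \qed
\end{proof}

\section{Decidability with One Player: Unrestricted RHA}
\label{sec:dec}

We view a run as a derivation tree and cut it into boundedly many pieces of short duration. We replace each piece by a small one that has exactly the same effect at its boundary. Errors then stay inside a piece and never accumulate.

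\subsection{Programs and Timed Trees}
A \emph{program} is a context-free grammar $G$ with productions of the forms
\[
A\to a,\qquad A\to BC,\qquad A\to[B]_P\quad(P\subseteq\Xx),
\]
where $a$ is empty, a test, $\delay(r)$ or $\reset(J)$. A \emph{timed tree} is a derivation tree, with one node per production applied, that has a time $t\ge0$ at each delay leaf. Its duration is the sum of these times.

Each node $v$ has two \emph{points}, $\pin(v)$ and $\pout(v)$. For each variable $x$ we define \emph{$x$-links} between points.
\begin{itemize}
\item A leaf $v$ has the link $\pin(v)\to\pout(v)$, unless it resets $x$.
\item A node $v$ with children $v_1,v_2$ has the links $\pin(v)\to\pin(v_1)$, $\pout(v_1)\to\pin(v_2)$ and $\pout(v_2)\to\pout(v)$.
\item A node $v$ with production $A\to[B]_P$ and child $v_1$ has the link $\pin(v)\to\pin(v_1)$. It also has $\pin(v)\to\pout(v)$ if $x\in P$, and $\pout(v_1)\to\pout(v)$ if $x\notin P$.
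\end{itemize}
At the entry of the root, and at the exit of a leaf that resets $x$, the variable $x$ is an original with value $0$. Every other point has exactly one incoming $x$-link. Value and status pass along it unchanged, with two exceptions: the link of a delay leaf adds $t\,r(x)$, and the link into the child of a bracket with $x\in P$ makes $x$ a copy.

The \emph{state} at a point consists of all values and statuses. A timed tree is \emph{$\theta$-valid} if its tests hold in the sense of $\theta$-runs.

\begin{lemma}
\label{lem:prog}
From $\Hh$ and $F$ one can compute in polynomial time a program that, for all $\theta$ and $T$, has a $\theta$-valid timed tree of duration at most $T$ iff a $\theta$-run reaches $F$ within time $T$.
\end{lemma}
\begin{proof}
Read guards and invariants as sequences of tests. Take the start production $S\to\inv(q_0)\,U_{q_0}$ and, for all locations, edges $(q,g,J,q')$ and ports,
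\begin{align*}
A_{q,q}&\to\varepsilon,\\
A_{q,p}&\to\delay(r(q))\ \inv(q)\ g\ \reset(J)\ \inv(q')\ A_{q',p},\\
A_{(b,en),p}&\to[\inv(en)\,A_{en,ex}]_{P(b)}\ \inv((b,ex))\ A_{(b,ex),p},\\
U_q&\to A_{q,p}\qquad(p\in F),\\
U_q&\to A_{q,(b,en)}\ [\inv(en)\,U_{en}]_{P(b)}.
\end{align*}
Here $A_{q,p}$ generates the paths from $q$ to $p$ with matched calls and returns. The symbol $U_q$ generates the paths to $F$, closing pending calls after the last test. Tests define intervals and statuses are constant during a delay, so it suffices to check an invariant at both ends of a delay. Finally, split the long productions. \qed
\end{proof}

\begin{lemma}
\label{lem:chain}
The points where $x$ is an original, with the $x$-links between them, form disjoint paths. Each starts at a point with no incoming $x$-link.
\end{lemma}
\begin{proof}
No link leads from a copy to an original. The only points with two outgoing $x$-links are entries of brackets with $x\in P$, and one of these two links leads to a copy. \qed
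\end{proof}

\subsection{Contraction of Timed Trees}
A timed tree has \emph{compressed size} at most $S$ if it is the unfolding of an acyclic graph with at most $S$ nodes. All occurrences of a shared delay leaf have the same time.

\begin{lemma}
\label{lem:small}
Let $\theta\ge0$, $0<\delta\le1$ and $N=|G|\cdot48^{2n}$. If $G$ has a $\theta$-valid timed tree $\tau$ of duration at most $T$, then it has a $(\theta+\delta)$-valid timed tree of the same duration and of compressed size $O((1+(n+1)RT/\delta)\,N^2)$.
\end{lemma}
\begin{proof}
Put $\epsilon=\delta/(4R)$. The \emph{regions} are the intervals $[0,1),\{1\},(1,2),\{2\},\dots$. A test with a non-zero constant has a fixed outcome on each region.

\smallskip\noindent{\bf Cutting the tree.}
Mark a delay leaf of $\tau$ if the interval $(t_1,t_2]$ of elapsed time that it spans contains a multiple of $\epsilon$, or if it moves an original to another region. There are at most $T/\epsilon$ leaves of the first kind.

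For the second kind, fix $x$. Along a path of Lemma~\ref{lem:chain}, the value grows from $0$ to some $w$, so it changes region at most $2w$ times. The paths are disjoint, so these numbers $w$ sum to at most $RT$. In total there are $k\le T/\epsilon+2nRT$ marked leaves.

Also mark the root and all lowest common ancestors of marked leaves. This gives at most $2k+1$ marked nodes. The connected components of the unmarked nodes are the \emph{pieces}. Each hangs from a marked node, so there are at most $4k+2$ of them.

At most one marked node has its parent in a given piece, since the lowest common ancestor of two such nodes would be a marked node in the piece. If this node exists, we call it the \emph{hole} and regard it as a leaf of the piece without a link of its own. The other leaves of the piece form at most two consecutive stretches of unmarked leaves of $\tau$. So each piece has duration less than $2\epsilon$.

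\smallskip\noindent{\bf Colouring a piece.}
Fix a piece $\pi$ with top node $v$ and, possibly, hole $u$. Its \emph{inputs} are $\pin(v)$ and $\pout(u)$, and its \emph{outputs} are $\pin(u)$ and $\pout(v)$. Without a hole, omit the points of $u$. The \emph{$x$-history} of a point is the path obtained by following $x$-links backwards within $\pi$. The \emph{colour} of a point records, for every $x$:
\begin{enumerate}
\item the \emph{source} at which its $x$-history begins, namely $\pin(v)$, $\pout(u)$ or ``reset'';
\item the status of $x$;
\item whether $x$ is zero;
\item the set of outputs whose $x$-history contains the point.
\end{enumerate}
There are at most $48^n$ colours. The \emph{label} of a node consists of its nonterminal and the colours of its two points. The \emph{tile} of a node other than the hole consists of its production, its label, the labels of its children and, for a delay leaf, whether its time is positive.

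Colours obey local rules. Items 1--3 at a point are determined by its predecessor and the link from it, or by a reset. Item 4 is the union of item 4 over its successors. Each such rule involves one tile. The remaining boundary conditions, items 1--3 at the inputs and item 4 at the outputs, are part of the labels of $v$ and $u$. The links are acyclic, so the rules have a unique solution. We obtain the following.
\begin{quote}
$(*)$ Let $\pi'$ be a timed tree assembled from tiles of $\pi$, whose root has the label of $v$. Let it have one hole, with the label of $u$, if $\pi$ has a hole, and none otherwise. If its inputs are given the same states as in $\pi$, then the colours written on $\pi'$ are its true colours.
\end{quote}
The \emph{class} of a delay leaf consists of its rate vector and its label. For a class $\kappa$, let $r_\kappa$ be its rate vector and $t_\kappa$ its total time in $\pi$. There are at most $N$ labels and at most $N$ classes.

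\smallskip\noindent{\bf Shrinking a piece.}
For every class with $t_\kappa>0$, choose a leaf of that class with positive time as its \emph{representative}. Protect $v$, the hole, the representatives and their lowest common ancestors. These are at most $2N+2$ nodes. Together with their ancestors in $\pi$ they form the \emph{skeleton}, whose unprotected nodes lie on at most $2N+2$ non-branching paths.

Whenever two nodes on one such path have the same label, replace the subtree at the upper node by the subtree at the lower one. This loses no protected node and creates no new tile. Eventually the skeleton has $O(N^2)$ nodes.

The subtrees hanging from the skeleton contain no hole. For every label occurring at the root of a hole-free subtree of $\pi$, choose such a subtree of least height. Define the \emph{canonical tree} of the label by taking the tile at that root and attaching the canonical trees of the children's labels. Heights decrease, so this is well defined. All canonical trees share one acyclic graph with at most $N$ nodes. Replace each subtree hanging from the skeleton by the canonical tree of its label.

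In the canonical trees, give a delay leaf time $\eta$ if its tile says that its time is positive, and time $0$ otherwise. The class of every positive leaf has a representative. Give the representative of $\kappa$ the time $t_\kappa-\eta\,m_\kappa$, where $m_\kappa$ counts the other positive leaves of class $\kappa$ in the unfolded tree. Choose $\eta>0$ so small that all these times are positive.

The result $\pi'$ has compressed size $O(N^2)$, satisfies the hypothesis of $(*)$, and spends exactly time $t_\kappa$ in each class $\kappa$. In particular it has the same duration as $\pi$. Give its inputs their old states.

\smallskip\noindent{\bf Outputs are preserved.}
The value of $x$ at an output $o$ is its value at the source, which is $0$ for a reset, plus
\[
\sum_\kappa t_\kappa\,r_\kappa(x).
\]
The sum ranges over the classes whose exit colour lists $o$ in item 4 for $x$. By $(*)$ this formula holds in both $\pi$ and $\pi'$, with the same source and the same terms. Statuses are part of the colours. So the outputs have their old states.

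\smallskip\noindent{\bf Tests are preserved.}
Consider a test $x\bowtie c$ in $\pi'$. A test with the same tile occurs in $\pi$ and holds there with tolerance $\theta$. Let $a$ be the value of $x$ at their common source. Both tested values lie in $[a,a+2R\epsilon]=[a,a+\delta/2]$.

If $c=0$, the outcomes agree by item 3 of the colour. If $c\ne0$ and $x$ is a copy, the new test holds with tolerance $\theta+\delta$. It remains to treat an original with $c\ne0$. We show that the two values lie in the same region. If the source is a reset, both lie in $[0,1)$.

Otherwise the source is an input. The proof of Lemma~\ref{lem:chain} applies within $\pi$ and within $\pi'$. In each, the points where $x$ is an original with this source therefore form a single path, which contains the test. Whether a delay leaf lies on this path depends only on its class. So in both trees $x$ grows along the path from $a$ to the same value $a+w$. In $\pi$ none of these leaves is marked, and hence $[a,a+w]$ lies in one region. This interval contains both tested values.

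\smallskip\noindent{\bf Reassembly.}
Replace every piece $\pi$ by $\pi'$, and keep the marked nodes and their times. We claim that each subtree rooted at a marked node or at the top of a piece, when entered in its old state, is left in its old state and passes its tests with tolerance $\theta+\delta$.

We argue by induction from the leaves. For a marked node the claim follows from that for its children. For a piece, the state at the entry of the hole does not depend on the state at its exit. So the hole is entered in its old state, and by induction is left in its old state. Both inputs thus have their old states, and the two preceding steps apply. The claim for the root proves the lemma. \qed
\end{proof}

\subsection{The Algorithm}
\begin{lemma}
\label{lem:check}
Whether $G$ has a $\theta$-valid timed tree of duration at most $T$ and compressed size at most $S$ can be decided in nondeterministic time polynomial in $S$ and the bit sizes of $G$, $T$ and the rational $\theta$.
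\end{lemma}
\begin{proof}
Guess the graph, and regard the times of its delay leaves as unknowns. Statuses do not depend on them. The unfolding has at most $2^S$ leaves, so its tests and the time bound are linear inequalities with coefficients at most $R\,2^S$. By Section~\ref{sec:pre}, if they have a non-negative solution, they have one of polynomial bit size. Guess it.

We verify the guess without unfolding. For every graph node, variable $x$ and entry status of $x$, compute the exit status, the exit value as a function $\xi\mapsto\alpha\xi+\beta$ of the entry value, and the interval $I$ of entry values for which all tests on $x$ below the node hold. Here $\alpha\in\{0,1\}$.

For leaves this is immediate. For $A\to BC$, compose the functions and take $I=I_B\cap\{\xi:\alpha_B\xi+\beta_B\in I_C\}$, entering $C$ with the exit status of $B$. For $A\to[B]_P$ with $x\in P$, value and status are unchanged, and $I$ is the interval of $B$ entered with a copy. For $x\notin P$, take the data of $B$. Durations are added bottom-up.

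Over a common denominator, all numbers have polynomial bit size. Accept if the duration is at most $T$ and, for every variable, $0$ lies in the interval of the root entered with an original. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:main}]
Apply Lemma~\ref{lem:check} to the program of Lemma~\ref{lem:prog}, with tolerance $\theta+\delta$ and the size bound of Lemma~\ref{lem:small}. This algorithm accepts if a $\theta$-run reaches $F$ within time $T$, and only if a $(\theta+\delta)$-run does. Taking $\theta=0$ gives the upper bound of item 1. For scoped automata $\delta$-runs are runs, so $\delta=1$ gives that of item 2.

Time-bounded reachability is NEXPTIME-hard for stopwatch automata without recursion~\cite{BDG13}. These have no copies, so both lower bounds follow.

For item 3, simulate the algorithm deterministically. Let $c_{\max}$ be the largest constant of $\Hh$. With tolerance $\theta=RT+c_{\max}+1$ every relaxed test holds, so the algorithm decides whether the margin is finite. If it is, try $\theta=0,\delta,2\delta,\dots$. Rejection shows that the margin is at least $\theta$, and acceptance shows that it is at most $\theta+\delta$. The first acceptance locates it within $2\delta$. \qed
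\end{proof}

The next section needs a variant for rates of either sign.

\begin{lemma}
\label{lem:signed}
For programs with arbitrary rational rates and constants, there is a terminating algorithm that accepts if some timed tree of duration at most $T$ passes all tests exactly, and only if some such tree passes them when every test is relaxed by $\delta$.
\end{lemma}
\begin{proof}
Let $R\ge1$ bound the absolute values of the rates. In the proof of Lemma~\ref{lem:small}, mark only the leaves of the first kind, and drop items 2 and 3 from the colours. Shrinking, preservation of outputs and reassembly are unchanged. An old and a new tested value both lie within $2R\epsilon=\delta/2$ of their common source value, so they differ by at most $\delta$. The proof of Lemma~\ref{lem:check} applies with every test relaxed. \qed
\end{proof}

\section{Decidability with One Player: Nonlinear Flows}
\label{sec:ode}

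Now let the variables range over $\mathbb R$, and let a delay in $q$ follow $\dot\nu=f_q(\nu)$. In the maximum norm, each $f_q$ is bounded by $R$ and is $L$-Lipschitz on $\mathbb R^n$, for given integers $R$ and $L$. Each guard and invariant has the form $g(\nu)\ge0$, where $g$ is $1$-Lipschitz. All these functions are given by algorithms that evaluate them at rational points to any precision. Calls, returns and resets are as before.

A \emph{loose $\delta$-run} follows the differential equations exactly, and satisfies $g\ge-\delta$ wherever a run must satisfy $g\ge0$. We must accept if a run reaches $F$ within time $T$, and only if a loose $\delta$-run does. We approximate the flows by piecewise constant ones, as in hybridization~\cite{ADG07}. The resulting error depends on elapsed time and not on the number of steps.

\begin{proof}[of Theorem~\ref{th:ode}]
Choose an integer $D\ge(2L+1)Te^{LT}$ and put $\eta=\delta/(3D+6)$. Let $\Gamma$ be the set of points of $\eta\mathbb Z^n$ with norm at most $(R+1)T+1$. For $a\in\Gamma$, compute a rational vector $r_{q,a}$ within $\eta$ of $f_q(a)$, and let $\near(a)$ be the sequence of tests expressing $\|\nu-a\|\le\eta$. For each constraint $g$, compute a set $\Gamma_g\subseteq\Gamma$ that contains every $a\in\Gamma$ with $g(a)\ge-\delta/3$, and only points with $g(a)\ge-2\delta/3$.

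Modify the grammar of Lemma~\ref{lem:prog}. Replace a constraint $g$ by a choice of $\near(a)$ with $a\in\Gamma_g$. Replace a delay in $q$ by any non-empty sequence of blocks
\[
\near(a)\ \delay(r_{q,a})\ \near(a)\qquad(a\in\Gamma_{\inv(q)}).
\]
Apply Lemma~\ref{lem:signed} to this program, with tolerance $\eta$.

Both directions use one estimate. Let $\tilde\nu$ evolve by such constant-rate delays for total time at most $T$, staying within $2\eta$ of the current point $a$. Let $\nu$ follow the true flows through the same steps and times. The derivative of $\tilde\nu$ is within $(2L+1)\eta$ of $f_q(\tilde\nu)$.

Consider the largest difference between corresponding values of the two executions, including values saved on the stack. Resets, calls and returns do not increase it. Gr\"onwall's inequality and induction over the steps therefore bound it, at elapsed time $t$, by the solution of $\dot E=LE+(2L+1)\eta$ with $E(0)=0$. Hence $\|\nu-\tilde\nu\|\le D\eta$ throughout.

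Suppose the algorithm accepts. In the resulting tree, $\tilde\nu$ is within $2\eta$ of $a$ at each $\near(a)$, and by convexity during each delay. So whenever a constraint $g$ applies, $g(\nu)\ge g(a)-(D+2)\eta\ge-\delta$. Thus $\nu$ gives a loose $\delta$-run.

Conversely, take a run of duration at most $T$. Split its delays into parts of length at most $\eta/(2R+2)$. At each constraint and at the start of each part, choose a grid point $a$ nearest to the current $\tilde\nu$. Then $\tilde\nu$ stays within $\eta$ of $a$ and has norm at most $(R+1)T$, so $a\in\Gamma$. For the constraint $g$ that applies there, the estimate gives $g(a)\ge-(D+1)\eta\ge-\delta/3$, so $a\in\Gamma_g$. We obtain a timed tree that passes all tests exactly, and the algorithm accepts. \qed
\end{proof}

\section{Decidability with Two Players: Pass-by-Reference RHA}
\label{sec:ref}

Without pass-by-value, delays can be rounded as the play proceeds, in the spirit of digitization~\cite{HMP92}.

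\begin{proof}[of Theorem~\ref{th:ref}]
Let $m$ be the number of locations and $\epsilon=\delta/(2mR)$. To \emph{round} a play, change its delays so that, after each step, the total time spent so far in each location is rounded down to a multiple of $\epsilon$. This needs no knowledge of later steps. Over any stretch of the play, the time spent in a location changes by less than $\epsilon$.

The value of $x$ is the sum, over all locations $q$, of $r(q)(x)$ times the time spent in $q$ since the last reset of $x$. So rounding changes every value by less than $\delta/2$. It does not increase the duration, and decreases it by less than $\delta/2$.

Let $\mathcal D$ be the game $\Hh^{\delta/2}$ with delays restricted to $\epsilon\mathbb N$, in which Achilles loses once the elapsed time exceeds $T$. It has finitely many valuations and elapsed times. Storing them in the locations gives a game on an RSM, which is decidable.

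If Achilles wins $\Hh$ within time $T$, he wins $\mathcal D$ by rounding the delays his strategy proposes and passing Tortoise's steps to that strategy unchanged. By the error bound, his rounded steps are legal in $\mathcal D$, and Tortoise's steps are legal in $\Hh$.

If he wins $\mathcal D$, he wins $\Hh^\delta$ within time $T+\delta$ by rounding Tortoise's delays before passing them to his strategy. The rounded steps of Tortoise are legal in $\mathcal D$, and his own steps are legal in $\Hh^\delta$. So solving $\mathcal D$ solves the gap game problem. \qed
\end{proof}

\section{Conclusion}
A time bound does make reachability analysis possible for general recursive hybrid automata, provided that tests on by-value copies have some positive tolerance. The problem is then in the same complexity class as without recursion, and for global and local variables no tolerance is needed. With two players, pass-by-value causes undecidability that survives both a time bound and perturbation of the guards.

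We leave two questions open. Is gap reachability for constant-rate RHAs decidable without a time bound if all tests are relaxed? Is the gap game problem decidable for glitch-free automata~\cite{TW10}, in which each box passes either all variables or none by value?

\end{document}
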